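\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AGD}{\texttt{Annealed-GD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sign}{sign}

\title{Gradient Descent as an Approximation Algorithm for ReLU Network Training: Reaching the Max-Cut Bound via Vanishing Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the max-margin two-layer ReLU network is NP-hard. Wang and Pilanci used semidefinite programming and Max-Cut rounding to approximate it within a factor $\sqrt{\pi/2}$ when the two classes are negatively correlated. We prove that gradient descent obtains worst-case guarantees of this kind by itself. The algorithm trains a network with a fixed smooth version of the ReLU, adds tiny perturbations, and lowers the weight decay slowly. It uses width linear in the sample size and polynomially many gradient steps. (i) On every negatively correlated dataset, training one network per class gives ratio $\sqrt{2\pi}+\epsilon$. (ii) If the dataset is also even, meaning that each class is closed under $x\mapsto-x$, the ratio is $\sqrt{\pi/2}+\epsilon$. This also holds for a single network with fixed output weights trained on the usual two-class exponential loss. Any ratio below $\sqrt{\pi/2}\approx1.253$ is NP-hard on these datasets, so gradient descent is an optimal approximation algorithm for them. The standard softplus achieves $1.301$. (iii) Smoothness matters. With the ReLU itself, gradient flow from a sign-symmetric random initialization can lose a polynomial factor, at every polynomial width and for every weight decay schedule. To our knowledge, these are the first constant-factor margin guarantees for gradient descent, at polynomial width and time, on a class of datasets where training is NP-hard.
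\end{abstract}

\noindent\textbf{Keywords:} Neural networks, gradient descent, approximation algorithms, Max-Cut

\section{Introduction}

Neural networks are trained by gradient descent on objectives that are NP-hard to minimize. When exact optimization is out of reach, algorithms are compared by their approximation ratios. For many combinatorial problems the best possible ratio comes from rounding a semidefinite program (SDP). How does gradient descent compare?

Wang and Pilanci \cite{WP} supplied a benchmark for this question. Building on the convex formulation of \cite{PE}, they related weight decay training of two-layer ReLU networks to Max-Cut. For datasets whose classes are negatively correlated, they obtained the ratio $\sqrt{\pi/2}$. Their algorithm runs the ellipsoid method with an SDP as separation oracle, and then rounds in the manner of \cite{GW,Nes}. Their work is motivated by the success of gradient methods, but it leaves open whether such methods have any comparable guarantee.

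We show that they do. If the activation is smooth and the weight decay is lowered slowly, gradient descent competes with Gaussian rounding of an SDP that appears only in the analysis. Our contributions are as follows.
\begin{itemize}
\item For all negatively correlated datasets, gradient descent is a constant-factor approximation algorithm. The constant is an explicit functional of the activation.
\item For even negatively correlated datasets, a Gaussian version of the softplus attains $\sqrt{\pi/2}$, which is the NP-hardness threshold.
\item On the same class of datasets, gradient flow with the ReLU can lose a polynomial factor.
\end{itemize}
Table \ref{tab} collects the ratios.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Method & Negative correlation & Negative correlation, even\\
\midrule
SDP and rounding \cite{WP} & $\sqrt{\pi/2}$ & $\sqrt{\pi/2}$\\
Gradient descent, Gaussian softplus & $\sqrt{2\pi}$ & $\sqrt{\pi/2}$ (optimal)\\
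Gradient descent, softplus & $2.602$ & $1.301$\\
Gradient flow, ReLU & $n^{\Omega(1)}$ & $n^{\Omega(1)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case ratios for the max-margin problem. The first three rows are upper bounds, up to a factor $1+\epsilon$. The last row is a lower bound.}\label{tab}
\end{table}

\subsection{Related work}

Gradient flow on homogeneous networks approaches KKT points of the max-margin problem \cite{LL}, and these can be suboptimal \cite{VSS,LLWA}. Global optimality is known at infinite width under regularity or convergence assumptions \cite{WLLM,CB}. At finite width it is known for special datasets, such as orthogonal separable ones \cite{PL} and, with the leaky ReLU, symmetric linearly separable ones \cite{LLWA}. In these cases the optimum is also given by a small convex program. Further margin guarantees appear in \cite{Tel}. Kim and Pilanci \cite{KP} obtain an $O(\sqrt{\log n})$ approximation for Gaussian data with $n\asymp d$. They extend it to gradient methods under an assumption on how activation patterns change. Our data are worst-case, and we assume nothing about the trajectory.

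Second-order stationary points of factorized SDPs and of quadratic networks are optimal or nearly so \cite{BVB,MMMO,DL}. We borrow from this literature the idea of finding a test direction by counting dimensions. Those results concern the relaxed problem, whereas we compare with the NP-hard problem itself, and we bound the objective along a path rather than at every local minimum. Slowly removing a smoothing is a classical heuristic \cite{HT,BZ}, analyzed under a structural assumption in \cite{HLS}. Rounding by diffusions \cite{AZ,EN} and algorithms that follow eigenvectors of a Hessian \cite{Sub,PV} are close in spirit to our analysis. Our treatment of saddle points adapts the coupling argument of \cite{Jin}. The hardness threshold is a direct consequence of \cite{BRS,BGGLT}.

\subsection{Overview of our results}

Let $x_1,\dots,x_n\in\R^d$ have labels $y_i\in\{-1,1\}$, with $0<\nu\le\|x_i\|_2\le1$. The dataset has \emph{negative correlation} if $x_i^Tx_k\le0$ whenever $y_i\ne y_k$. It is \emph{even} if it contains $(-x,y)$ whenever it contains $(x,y)$. An even dataset has negative correlation exactly when its classes span orthogonal subspaces. The XOR dataset is the simplest example with two classes.

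A network with activation $\phi$ and parameters $\Theta=(W,a)$ has output and weight decay
\[
f^\phi(x;\Theta)=\sum_{j=1}^m a_j\phi(x^Tw_j),\qquad R(\Theta)=\tfrac12\big(\|W\|_F^2+\|a\|_2^2\big).
\]
The max-margin problem, over ReLU networks of all widths, is
\begin{equation}\label{eq:P}
P=\inf_\Theta R(\Theta)\quad\text{s.t. } y_if^{\rm ReLU}(x_i;\Theta)\ge1,\ i\in[n].
\end{equation}
By rescaling its neurons, a ReLU network that classifies the data correctly becomes a feasible point of \eqref{eq:P} with value
\[
\cost(\Theta)=\frac{\sum_j|a_j|\,\|w_j\|_2}{\min_iy_if^{\rm ReLU}(x_i;\Theta)}.
\]
We set $\cost(\Theta)=\infty$ for other networks, so that $P=\inf_\Theta\cost(\Theta)$. The approximation ratio of $\Theta$ is $\cost(\Theta)/P$.

We train with a smooth activation and use the resulting weights in a ReLU network.

\begin{definition}\label{def:adm}
Let $\phi\in C^3(\R)$ be convex, with $\phi''$ and $\phi'''$ bounded. Suppose that $z_+\le\phi(z)\le z_++c$, where $c=\phi(0)>0$. We call $\phi$ \emph{admissible} if
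\begin{equation}\label{eq:S}
S(z):=\phi(z)-z\phi'(z)\le\cS(\phi''(z))\quad\text{for all }z,
\end{equation}
for a continuous, concave, nondecreasing $\cS:[0,\infty)\to[0,c]$ with $\cS(0)=0$ and $\cS(c)=c$. We put
\[
\rho_\phi=\Big(2\int_0^c(c-\cS(b))\,db\Big)^{-1/2}.
\]
\end{definition}
The assumptions imply $0\le\phi'\le1$ and $0\le S\le c$. We have two examples in mind.
\begin{itemize}
\item Gaussian softplus: $\phi(z)=\mathbb E(z+g)_+$ with $g\sim\mathcal N(0,1)$. Both $S$ and $\phi''$ equal the Gaussian density. Hence $c=1/\sqrt{2\pi}$, $\cS(b)=\min\{b,c\}$ and $\rho_\phi=\sqrt{2\pi}$.
\item Softplus: $\phi(z)=\log(1+e^z)$. Here $S$ is the binary entropy of $\phi'$, and $\phi''=\phi'(1-\phi')$. The Taylor series of the entropy at $1/2$ gives
\[
\cS(b)=\log2-\sum_{k\ge1}\frac{(1-4b)_+^k}{2k(2k-1)},\qquad \rho_\phi=\sqrt{\frac{12}{4\log2-1}}<2.602.
\]
\end{itemize}

For a loss $\cL\ge0$ and trainable parameters $\theta$, let
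\[
G_t(\theta)=e^t\cL(\theta)+\tfrac12\|\theta\|_2^2 .
\]
Up to a scalar factor, this is the training objective with weight decay coefficient $\beta=e^{-t}$. Our algorithm is perturbed gradient descent with a geometric schedule for $\beta$.

\medskip\noindent\AGD
\begin{itemize}
\item Input: loss $\cL$, initial point $\theta_0$, times $0\le t_0<T$ with $T-t_0$ an integer, and an integer $N$.
\item For $t=t_0+N^{-8},\,t_0+2N^{-8},\dots,T$: add to $\theta$ a uniform vector from the ball of radius $N^{-11}$, then take $N^2$ gradient steps on $G_t$ with step size $1/N$.
\end{itemize}
Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\phi$. We assume
\begin{equation}\label{eq:par}
0<\epsilon\le1/C,\qquad m\ge C\epsilon^{-2}\big(n+\log(1/\nu)\big),\qquad N\ge(md/\nu)^C+C\log(1/\delta),
\end{equation}
where $\delta\in(0,1)$ and $C$ is sufficiently large. With the smallest such $m$ and $N$, the number of steps is polynomial in $n,d,1/\nu,1/\epsilon$ and $\log(1/\delta)$. We have not optimized this polynomial.

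\begin{theorem}[main results]\label{thm:main}
Let $\phi$ be admissible and assume \eqref{eq:par}.
\begin{itemize}
\item Suppose that the dataset has negative correlation. Train both layers of one network per class by \AGD{} on the exponential loss, and subtract the two networks. With probability at least $1-\delta$, the ratio is at most $(1+O(\epsilon))\rho_\phi$. For even datasets it is at most $(1+O(\epsilon))\rho_\phi/2$.
\item Suppose that the classes span orthogonal subspaces. The same bounds hold for a single network trained on $\sum_ie^{-y_if(x_i)}$, with fixed output weights and neurons tied in pairs $\pm w$.
\item For the Gaussian softplus, $\rho_\phi/2=\sqrt{\pi/2}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has a smaller constant ratio on even negatively correlated datasets.
\item There are even datasets with one class on which gradient flow for a ReLU network, from a sign-symmetric random initialization, has ratio $\Omega(n^{1/20})$ at all times with high probability. This holds for every weight decay schedule and for widths up to $\exp(n^{\Omega(1)})$.
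\end{itemize}
\end{theorem}
The detailed statements are Theorem \ref{thm:nc}, Theorem \ref{thm:joint}, Proposition \ref{prop:hard} and Theorem \ref{thm:relu}, in this order.

\section{Stable points and connections to semidefinite programming}\label{sec:stable}

To each class we attach the SDP
\begin{equation}\label{eq:Q}
Q_\pm=\min\ \tr\Sigma\quad\text{s.t. }\Sigma\succeq0,\quad x_i^T\Sigma x_i\ge1\text{ whenever }y_i=\pm1.
\end{equation}

\begin{lemma}\label{lem:sdp}
For a nonempty class, $1\le Q_\pm\le n/\nu^2$. For every dataset, $P\ge\sqrt{Q_+}+\sqrt{Q_-}$. For even datasets, $P\ge2(\sqrt{Q_+}+\sqrt{Q_-})$.
\end{lemma}

Drawing many neurons from $\mathcal N(0,\Sigma)$ fits one class at cost at most about $\sqrt{2\pi Q_\pm}$. We will show that gradient descent matches this bound without knowing $\Sigma$. The link is the Hessian.

\begin{definition}
A point $\theta$ is \emph{$\zeta$-stable} for $G$ if $\|\nabla G(\theta)\|_2\le\zeta$ and $\nabla^2G(\theta)\succeq-\zeta I$.
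\end{definition}

Fix a nonempty class with SDP value $Q$, and let $i$ range over this class. Take $\cL(\Theta)=\sum_ie^{-f_i}$, where $f_i=f^\phi(x_i;\Theta)$. Write
\[
\lambda_i=e^{t-f_i},\qquad\Lambda=\sum_i\lambda_i=\partial_tG_t,\qquad E=\sum_{i,j}\lambda_ia_jS(x_i^Tw_j).
\]
Differentiation gives
\begin{equation}\label{eq:euler}
\langle\nabla_aG_t,a\rangle=\|a\|_2^2-\sum_i\lambda_if_i,\qquad
\langle\nabla_WG_t,W\rangle=\|W\|_F^2-\sum_i\lambda_if_i+E.
\end{equation}
At a stationary point, $E$ is therefore the imbalance $\|a\|_2^2-\|W\|_F^2$ between the layers. The next lemma bounds it by the SDP value. Define
\[
\hat s(b)=\cS\big((1+\epsilon)Qb\big)+c\epsilon .
\]
Since $\cS$ and $\hat s$ are concave and nonnegative, $v\cS(1/v)$ and $v\hat s(1/v)$ are nondecreasing in $v>0$.

\begin{lemma}\label{lem:key}
Suppose that $\nabla_W^2G_t(\Theta)\succeq-\epsilon I$, that $m\ge n/\epsilon^2$, and that $\|a\|_2\le\alpha\sqrt m$ with $\alpha>0$. Then
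\[
E\le m\Lambda\alpha\;\hat s\Big(\frac1{\Lambda\alpha}\Big).
\]
The same holds when the activation is the even part $\psi(z)=(\phi(z)+\phi(-z))/2$.
\end{lemma}
\begin{proof}
Let $H_j=a_j\sum_i\lambda_i\phi''(x_i^Tw_j)x_ix_i^T$. The second derivative of $G_t$ in a first-layer direction $U=(u_1,\dots,u_m)$ is
\[
\sum_i\lambda_i\langle\nabla_Wf_i,U\rangle^2+\sum_ju_j^T(I-H_j)u_j .
\]
Call $j$ exceptional if $H_j$ has an eigenvalue larger than $1+\epsilon$. If $n+1$ indices were exceptional, their top eigenvectors would span an $(n+1)$-dimensional space of directions $U$. Some nonzero $U$ in this space is orthogonal to all $\nabla_Wf_i$. Its second derivative is less than $-\epsilon\|U\|_F^2$, a contradiction. So at most $n$ indices are exceptional, and they contribute at most $c\Lambda\sqrt n\|a\|_2\le m\Lambda\alpha\,c\epsilon$ to $E$.

Indices with $a_j\le0$ contribute at most zero. Let $J$ be the set of remaining indices, and let $\Sigma$ solve \eqref{eq:Q}. For $j\in J$,
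\[
\sum_i\lambda_ia_j\phi''(x_i^Tw_j)\le\tr(H_j\Sigma)\le(1+\epsilon)Q .
\]
Put $V=\Lambda\sum_{j\in J}a_j\le m\Lambda\alpha$. If $J$ is nonempty, then by \eqref{eq:S} and Jensen's inequality it contributes at most
\[
V\cS\big((1+\epsilon)Qm/V\big)\le m\Lambda\alpha\,\cS\big((1+\epsilon)Q/(\Lambda\alpha)\big).
\]
We used only convexity, $0\le S\le c$ and \eqref{eq:S}. These properties pass to $\psi$, since $\cS$ is concave.
\end{proof}

We will use Lemma \ref{lem:key} to bound the rate $\Lambda$ at which the objective grows with $t$. The following lemma shows that such a bound is needed only at stable points. It applies to any nonnegative $C^3$ loss.

\begin{lemma}\label{lem:track}
Let $B,L\ge1$ and $0<\zeta\le1$. Let $\bar G$ be a convex nondecreasing $C^1$ function on $[t_0,T]$ with $\bar G,\bar G'\le B$. Assume the following.
\begin{itemize}
\item[(a)] $G_{t_0}(\theta_0)\le\bar G(t_0)-1$.
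\item[(b)] If $G_t(\theta)\le\bar G(t)$, the first three derivatives of $G_t$ have operator norm at most $L$ within distance $1/L$ of $\theta$.
\item[(c)] If $G_t(\theta)\le\bar G(t)$ and $\theta$ is $\zeta$-stable for $G_t$, then $e^t\cL(\theta)\le\bar G'(t)$.
\end{itemize}
Let $p$ be the dimension of the perturbation ball, and let $N\ge C(B+L+T+p+1/\zeta)^2$. With probability at least $1-e^{-N/4}$, every iterate of \AGD{} satisfies $G_t(\theta)\le\bar G(t)$ at the current value of $t$.

This remains true if each gradient has an arbitrary error of norm at most $N^{-15}$. It also remains true if $\theta$ ranges over a subspace and the perturbations are projected orthogonally onto it.
\end{lemma}

\section{Negative results}\label{sec:neg}

\subsection{The hardness threshold}

We first record which ratio is best possible. This only translates a known hardness result for the little Grothendieck problem.

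\begin{proposition}\label{prop:hard}
For every constant $\rho<\sqrt{\pi/2}$, it is NP-hard to approximate $P$ within a factor $\rho$ on even datasets with $y=\one$ and $\nu\ge n^{-1/2}$.
\end{proposition}
\begin{proof}
We use \cite[Theorem 3.1]{BGGLT} with $r=1$, which adapts \cite{BRS}. For every $\epsilon>0$, given a $k\times k$ matrix $A$, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item[(yes)] $Az=z$ for some $z\in\{-1,1\}^k$;
\item[(no)] $\|Au\|_1\le(\sqrt{2/\pi}+\epsilon)\sqrt k\,\|u\|_2$ for all $u$.
\end{itemize}
The matrix constructed there is an orthogonal projection, so its rows have norm at most $1$. We may assume that they have norm at least $k^{-1/2}$, since otherwise the answer is no.

Take the rows and their negatives as samples. In the yes case the network $|x^Tz|$ shows that $P\le2\sqrt k$. In the no case the average of $(x^Tw)_+$ over the samples is $\|Aw\|_1/(2k)$. Averaging the margin constraints then gives $P\ge2\sqrt k/(\sqrt{2/\pi}+\epsilon)$.
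\end{proof}

\subsection{Training with the ReLU itself}

Lemma \ref{lem:key} draws its information from $\phi''$, which vanishes almost everywhere for the ReLU. The next result shows that the dynamics really are different in that case.

\begin{theorem}\label{thm:relu}
For every large $k$ there is an even dataset of $n=2k$ unit vectors, with $y=\one$, that has the following property. Let $m\le\exp(k^{1/20})$ and $0<\sigma\le1/(mk^2)$. Initialize a ReLU network with the $2m$ neurons $(a_j,\pm w_j)$, where $a_j=1/2$ and the $w_j\sim\mathcal N(0,\sigma^2I)$ are independent. With probability $1-o(1)$, for every continuous schedule $\beta(t)\ge0$, gradient flow on
\[
\sum_ie^{-f^{\rm ReLU}(x_i;\Theta)}+\beta(t)R(\Theta)
\]
satisfies $\cost(\Theta(t))\ge\frac12k^{1/20}P$ for all $t\ge0$.
\end{theorem}

For a width satisfying \eqref{eq:par}, Theorem \ref{thm:nc} below applies to the same data and, with high probability, to the same initialization.

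\section{Approximation with ratio $\rho_\phi$ under negative correlation}\label{sec:nc}

For each nonempty class, run \AGD{} on $\cL(\Theta)=\sum_ie^{-f^\phi(x_i;\Theta)}$, where the sum is over that class. Both layers are trained. Start from $a_j=1/2$ and any $W$ with $\|W\|_F\le m^{-1/2}$, and take
\[
t_0=cm/2,\qquad T=t_0+\big\lceil m\sqrt n/(\nu\epsilon^2)\big\rceil .
\]
Let $\widehat\Theta$ consist of the neurons of both networks, with the output weights for the negative class negated.

\begin{theorem}\label{thm:nc}
Suppose that the dataset has negative correlation and that \eqref{eq:par} holds. With probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\cost(\widehat\Theta)\le(1+O(\epsilon))\,\rho_\phi\big(\sqrt{Q_+}+\sqrt{Q_-}\big).
\end{equation}
By Lemma \ref{lem:sdp}, the ratio is at most $(1+O(\epsilon))\rho_\phi$, and at most half of this for even datasets.
\end{theorem}

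We first explain the constant for the Gaussian softplus, ignoring lower order terms. At a stable point, \eqref{eq:euler} gives $t\Lambda\le\|a\|_2^2$, and Lemma \ref{lem:key} gives $\|a\|_2^2-\|W\|_F^2\le mQ$. So the value $G$ of the objective along the path obeys
\[
t\,\frac{dG}{dt}\le\min\{2G,\ G+mQ/2\}.
\]
Initially $G\approx t^2/(2mc^2)$. The extremal solution follows this parabola until $t=mc\sqrt Q$. It then continues along the tangent line, whose slope is $\sqrt Q/c=\sqrt{2\pi Q}$. The margin is about $t$, so this slope bounds the cost. We now give the proof for every admissible activation, working with one class at a time.

\subsection{The comparison curve}

Let $c'=(1-2\epsilon)c$ and $s=\min\{c',\hat s\}$. Then $s$ is concave, positive and nondecreasing. Since $Q\ge1$, we have $s(b)=c'$ for $b\ge c$. Define
\[
D(b)=2\int_b^\infty(c'-s(u))\,du+b\,(2c'-s(b)).
\]
This function is locally Lipschitz on $(0,\infty)$, and almost everywhere
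\begin{equation}\label{eq:D}
D'=s-bs'\in[0,s],\qquad D\ge c'b\ge bs .
\end{equation}
Consequently,
\begin{equation}\label{eq:D0}
D(b)\ge D(0)=\frac{2}{(1+\epsilon)Q}\int_0^c\big(c-3c\epsilon-\cS(u)\big)_+du\ge\frac{1-O(\epsilon)}{\rho_\phi^2Q}.
\end{equation}

Consider the curve
\[
\tau=\frac{D(b)^{3/2}}{b^2},\qquad g=\frac{D(b)}{b^2}-\frac{s(b)}{2b},\qquad b>0 .
\]
By \eqref{eq:D}, we have $dg/db=(\frac32bD'-2D)/b^3<0$ and $d\tau/db=D^{1/2}\,dg/db$. As $b$ decreases from $\infty$ to $0$, $\tau$ increases from $0$ to $\infty$. Thus $g$ is a convex increasing $C^1$ function of $\tau$, with $g'(\tau)=D(b)^{-1/2}$.

For $b\ge c$ we have $D=c'b$, and hence $g=\tau^2/(2c'^2)$. This range contains $0<\tau\le c/2$. In particular $g(0+)=0$, so \eqref{eq:D0} yields
\begin{equation}\label{eq:slope}
g(\tau)/\tau\le g'(\tau)\le(1+O(\epsilon))\rho_\phi\sqrt Q .
\end{equation}

\subsection{Gradient descent stays below the curve}

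Set $B=2\rho_\phi T\sqrt n/\nu$. By \eqref{eq:par}, $\log B\le\epsilon cm/2$. We apply Lemma \ref{lem:track} with
\[
\tau(t)=\frac{t-\log B}m,\qquad\bar G(t)=m\,g(\tau(t))-2,\qquad\zeta=\min\{\epsilon,(2B)^{-1/2}\}.
\]
By \eqref{eq:slope} and Lemma \ref{lem:sdp}, $\bar G,\bar G'\le B$.

\emph{Condition (a).} Initially $f_i\ge t_0-1/2$, so $G_{t_0}\le2n+m/8+1$. Also $(1-\epsilon)c/2\le\tau(t_0)\le c/2$. Therefore
\[
m\,g(\tau(t_0))\ge\frac m8\Big(\frac{1-\epsilon}{1-2\epsilon}\Big)^2\ge\frac m8+\frac{m\epsilon}4\ge\frac m8+2n+4 .
\]

\emph{Condition (b).} If $G_t(\Theta)\le B$, then $\|\Theta\|_2\le\sqrt{2B}$ and $\Lambda\le B$. Within distance $1$ of $\Theta$, the first three derivatives of each $f_i$ are bounded by some $L_0=O(m+\sqrt B)$ with $L_0\ge1$. Within distance $1/L_0$, each $\lambda_i$ changes by a factor at most $e$. So some $L=O(BL_0^3)$ works, and the value of $N$ in \eqref{eq:par} is large enough.

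\emph{Condition (c).} Let $\Theta$ be $\zeta$-stable with $G_t(\Theta)\le\bar G(t)$. Write $\tau=\tau(t)$, and let $b$ be the corresponding parameter. Put
\[
\alpha^2=\frac{\|a\|_2^2+1}m,\qquad\bar\alpha^2=\frac{D(b)}{b^2},\qquad u=\frac\alpha{\bar\alpha},\qquad\kappa=\frac{b\,s(b)}{D(b)}\in[0,1].
\]
The definition of the curve gives
\[
2g=(2-\kappa)\bar\alpha^2,\qquad\bar\alpha^2/\tau=\bar G'(t),\qquad\bar\alpha^3/\tau=1/b .
\]
Since $\lambda_i\le B$, we have $f_i\ge m\tau$. Moreover $\|\nabla G_t\|_2\|\Theta\|_2\le1$. The first identity in \eqref{eq:euler}, and the difference of the two identities, now give
\[
\Lambda\le\alpha^2/\tau,\qquad\|W\|_F^2\ge\|a\|_2^2-E-1 .
\]
It suffices to prove $u\le1$, for then $\Lambda\le\bar G'(t)$. From $2mg\ge\|a\|_2^2+\|W\|_F^2+4$ we get
\begin{equation}\label{eq:two}
2g\ge\max\{\alpha^2,\ 2\alpha^2-E/m\}.
\end{equation}

Suppose that $u>1$. The first bound in \eqref{eq:two} reads $u^2\le2-\kappa$, so $\kappa<1$. If $s(b)=c'$, then $D(b)=c'b$ and $\kappa=1$. Hence $s(b)=\hat s(b)$. Since $\Lambda\alpha\le\alpha^3/\tau=u^3/b$, Lemma \ref{lem:key} gives
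\[
\frac Em\le\frac{u^3}b\,\hat s\Big(\frac b{u^3}\Big)\le\frac{u^3s(b)}b=\kappa u^3\bar\alpha^2 .
\]
The second bound in \eqref{eq:two} therefore implies
\begin{equation}\label{eq:cubic}
2u^2-\kappa u^3\le2-\kappa .
\end{equation}
On the other hand, $(\kappa u)^2\le\kappa^2(2-\kappa)\le1$. So $z\mapsto2z^2-\kappa z^3$ is strictly increasing on $[1,u]$, which contradicts \eqref{eq:cubic}. This proves (c).

By Lemma \ref{lem:track}, with probability at least $1-\delta$ both runs have $\Lambda\le B$ at every iterate and end with
\begin{equation}\label{eq:end}
R(\Theta)\le(1+O(\epsilon))\rho_\phi\sqrt Q\,T,\qquad\min_if_i\ge T-\log B .
\end{equation}

\subsection{From smooth networks to a ReLU network}

Since $m\sqrt Q\le\epsilon^2T$, \eqref{eq:end} gives $\|a\|_1\le\sqrt{2mR(\Theta)}=O(\epsilon T)$. Replacing $\phi$ by the ReLU changes each output by at most $c\|a\|_1$. Each ReLU network thus has output at least $(1-O(\epsilon))T$ on its own class.

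Now let $x$ be a sample of the other class. With $\eta=1/N$, a gradient step reads
\[
a_j\leftarrow(1-\eta)a_j+\eta\sum_i\lambda_i\phi(x_i^Tw_j),\qquad
x^Tw_j\leftarrow(1-\eta)x^Tw_j+\eta a_j\sum_i\lambda_i\phi'(x_i^Tw_j)\,x^Tx_i .
\]
The perturbations have total length at most $N^{-2}$. The first formula then shows that $a_j\ge-N^{-2}$ throughout. Negative correlation gives $-1\le x^Tx_i\le0$, so the last term in the second formula is at most $\eta BN^{-2}$. By induction,
\[
x^Tw_j\le m^{-1/2}+(B+1)N^{-2}\le2 .
\]
The ReLU output on $x$ is therefore at most $2\|a\|_1=O(\epsilon T)$.

It follows that $\widehat\Theta$ has margin at least $(1-O(\epsilon))T$. Together with \eqref{eq:end} and $\sum_j|a_j|\|w_j\|_2\le R(\Theta)$, this proves Theorem \ref{thm:nc}. \qed

\section{Training both classes together}\label{sec:joint}

When the classes span orthogonal subspaces, the algorithm does not need to separate them. Recall that $\psi$ is the even part of $\phi$, and consider
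\[
f(x)=\sum_{j=1}^m\psi(x^Tw_j^+)-\sum_{j=1}^m\psi(x^Tw_j^-),\qquad\cL=\sum_{i=1}^ne^{-y_if(x_i)} .
\]
This is a network with activation $\phi$, output weights $\pm1/2$, and $4m$ neurons tied in pairs $\pm w$. Train the $w_j^\pm$ by \AGD{} from zero, with $t_0=0$ and $T=\lceil m/\epsilon\rceil$. Let $\widehat\Theta$ be the resulting parameters.

\begin{theorem}\label{thm:joint}
Suppose that the classes span orthogonal subspaces and that \eqref{eq:par} holds. Then \eqref{eq:goal} holds with probability at least $1-\delta$. In particular, the Gaussian softplus gives ratio at most $(1+O(\epsilon))\sqrt{\pi/2}$ on every even dataset with negative correlation.
\end{theorem}

\begin{proof}
\emph{One class.} Let $V$ be the span of a nonempty class. For $U=(u_1,\dots,u_m)\in V^m$, put $f_i=\sum_j\psi(x_i^Tu_j)$ and
\[
G_t^\circ(U)=\sum_ie^{t+mc-f_i}+\tfrac12\|U\|_F^2,
\]
where $i$ ranges over the class. Define $\lambda_i,\Lambda,E$ as in Section \ref{sec:stable}, with activation $\psi$, with $a_j=1$, and with $t+mc$ in place of $t$.

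Keep $s$ and $D$ from Section \ref{sec:nc}, and let $b_1\in(0,c]$ be the least point with $s(b_1)=c'$. This time we use the curve
\[
\tau=\frac{D(b)}b,\qquad g=\frac{\tau-s(b)}{2b},\qquad0<b\le b_1 .
\]
By \eqref{eq:D}, for almost every $b<b_1$ we have $d\tau/db=(bD'-D)/b^2<0$ and $dg/db=b^{-1}d\tau/db$. So $g$ is a convex $C^1$ function on $[c',\infty)$, with
\begin{equation}\label{eq:frozen}
g(c')=0,\qquad\frac1c\le g'(\tau)=\frac1b\le\frac\tau{D(0)},\qquad2g(\tau)\le\frac{\tau^2}{D(0)} .
\end{equation}
Let $B$ be a sufficiently large constant times $mn/(\nu\epsilon)^2$. By \eqref{eq:par}, $\log B\le\epsilon cm$. Set
\[
\tau(t)=\frac{t+mc-\log B}m,\qquad\bar G(t)=m\,g(\tau(t))-1,\qquad\zeta=\min\{\epsilon,(2B)^{-1/2}\}.
\]
Then $\bar G,\bar G'\le B$ by \eqref{eq:D0} and \eqref{eq:frozen}.

We check the conditions of Lemma \ref{lem:track} for $G_t^\circ$. We have $G^\circ_0(0)\le n$ and $\tau(0)\ge c'+\epsilon c$, so $mg(\tau(0))\ge m\epsilon\ge n+2$. This gives (a), and (b) follows as before. At a point as in (c), we have $f_i\ge m\tau$. The second identity in \eqref{eq:euler} and Lemma \ref{lem:key} with $\alpha=1$ give
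\[
2g\ge\frac{\|U\|_F^2+1}m\ge\Lambda\big(\tau-\hat s(1/\Lambda)\big).
\]
Here $b<b_1$, so $\hat s(b)=s(b)<\tau$. If $\Lambda>1/b$, the right side exceeds $(\tau-s(b))/b=2g$, which is impossible. Thus $\Lambda\le1/b=\bar G'(t)$, proving (c).

By \eqref{eq:D0} and \eqref{eq:frozen}, the conclusion $G_T^\circ(U)\le\bar G(T)$ implies
\begin{equation}\label{eq:end2}
\sum_j\|u_j\|_2\le\sqrt m\,\|U\|_F\le(1+O(\epsilon))\rho_\phi\sqrt Q\,T,\qquad
\sum_j\tfrac12|x_i^Tu_j|\ge f_i-mc\ge T-\log B .
\end{equation}

\emph{Interaction of the classes.} Let $V_\pm$ be the two spans. Write $w_j^\pm=u_j^\pm+v_j^\pm$, with $u_j^\pm\in V_\pm$ and $v_j^\pm\perp V_\pm$. Let $v$ collect all the $v_j^\pm$, and put $\tilde\lambda_i=e^{t-y_if(x_i)}$.

Suppose that at some iterate $\|v\|_2\le2N^{-11}$ and both one-class objectives are at most $B$. Since $\psi(z)=c+O(z^2)$, we have $\tilde\lambda_i=(1+O(N^{-22}))\lambda_i$. Hence $U^+$ and $U^-$ take gradient steps on their one-class objectives with errors $O(B\sqrt m\,N^{-22})\le N^{-15}$. The remaining components obey
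\[
v_j^\pm\leftarrow(1-\eta)v_j^\pm-\eta\sum_{i:\,y_i=\mp1}\tilde\lambda_i\psi'(x_i^Tv_j^\pm)x_i,\qquad\eta=1/N .
\]
As $\psi$ is even and convex, $0\le\psi'(z)/z\le\sup\phi''$ for $z\ne0$. This update is therefore multiplication by a matrix $(1-\eta)I-\eta M$ with $0\preceq M\preceq O(B)I$, and it shrinks $\|v\|_2$ by a factor $1-\eta$ or better. The $N^2$ steps after each perturbation shrink it by a factor at most $e^{-N}$. So the bound $\|v\|_2\le2N^{-11}$ persists.

Apply Lemma \ref{lem:track} to each class, replacing all gradient errors by zero from the first time that one of them exceeds $N^{-15}$. With probability at least $1-\delta$, both conclusions hold. On this event, induction with the previous paragraph shows that no replacement ever occurs. Thus \eqref{eq:end2} holds for both classes.

Passing to the ReLU replaces $\psi(z)$ by $|z|/2$. The components $v_j^\pm$ change the numerator and denominator of the cost by $O(\sqrt m\,N^{-11})$. Hence \eqref{eq:end2} gives \eqref{eq:goal}.
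\end{proof}

\section{Conclusion}

With a smooth activation and slowly vanishing weight decay, gradient descent is a constant-factor approximation algorithm for the max-margin problem under negative correlation. On even datasets it attains the NP-hardness threshold $\sqrt{\pi/2}$. The reason is that second-order stationarity bounds the imbalance between the layers by an SDP value, and this imbalance governs the growth of the objective along the regularization path.

Two gaps remain for negatively correlated datasets that are not even. Our ratio $\sqrt{2\pi}$ is twice the ratio of \cite{WP}, and we do not know whether gradient descent really loses this factor. Also, unless the classes are orthogonal, our guarantee requires training them separately. It would further be interesting to know how fast the weight decay can be lowered.

\appendix

\section{Proofs in Section \ref{sec:stable}}

\subsection{Proof of Lemma \ref{lem:sdp}}
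\begin{proof}
A feasible $\Sigma$ satisfies $1\le x_i^T\Sigma x_i\le\tr\Sigma$. The matrix $\sum_ix_ix_i^T/\|x_i\|_2^4$ is feasible and has trace at most $n/\nu^2$.

Take a feasible network in \eqref{eq:P}, and discard neurons with $w_j=0$. Put
\[
p_+=\sum_{j:\,a_j>0}a_j\|w_j\|_2,\qquad\Sigma=p_+\sum_{j:\,a_j>0}\frac{a_j}{\|w_j\|_2}w_jw_j^T .
\]
Then $\tr\Sigma=p_+^2$. By the Cauchy--Schwarz inequality, $\sqrt{x^T\Sigma x}\ge\sum_{a_j>0}a_j|x^Tw_j|$. For a positive sample $x$, this sum is at least $1$. If $-x$ is also a positive sample, adding the two margin constraints shows that it is at least $2$. So $p_+\ge\sqrt{Q_+}$, and $p_+\ge2\sqrt{Q_+}$ for even data. The same holds for the corresponding quantity $p_-$, and $R(\Theta)\ge p_++p_-$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:track}}
\begin{proof}
Write $\eta=1/N$, $K=N^2$, $h=N^{-8}$, $r=N^{-11}$ and $\Delta=N^{-6}$. An \emph{epoch} consists of one perturbation and the following $K$ steps. There are at most $N^9$ epochs.

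\emph{One epoch.} Fix $G=G_t$, and suppose that the epoch starts at $\theta$ with $G(\theta)\le\bar G(t)-1/4$. By (b), the perturbation raises $G$ by at most $Lr$. A step with inexact gradient $q$ has length at most $\eta(L+1)\le1/L$. It changes $G$ by at most
\[
-\tfrac\eta2\|q\|_2^2+\eta N^{-15}\|q\|_2\le-\tfrac\eta4\|q\|_2^2+\eta N^{-30}.
\]
By induction, all iterates in the epoch satisfy $G\le G(\theta)+2Lr\le\bar G(t)$.

Say that the epoch \emph{succeeds} if it ends with value at most $G(\theta)-\Delta$. We claim that if $\theta$ is not $\zeta$-stable, then with probability at least $1/4$ the epoch succeeds for all allowed errors.

In a failed epoch, the inexact gradients satisfy $\sum_k\|q_k\|_2^2\le8\Delta/\eta=8N^{-5}$. Hence all iterates lie within distance $r+\eta\sqrt{8KN^{-5}}\le N^{-2}$ of $\theta$. Also
\[
\|\nabla G(\theta)\|_2\le\sqrt8\,N^{-5/2}+N^{-15}+Lr\le\zeta .
\]
It remains to treat the case where $H=\nabla^2G(\theta)$ has least eigenvalue below $-\zeta$. Let $v$ be a corresponding unit eigenvector. It is an eigenvector of $I-\eta H$ with eigenvalue $\mu=\|I-\eta H\|\ge1+\eta\zeta$.

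Following \cite{Jin}, pair a perturbation $\xi$ with its reflection $\xi-2\langle\xi,v\rangle v$. Suppose that $|\langle\xi,v\rangle|\ge r/N$ and that both fail, each for some choice of errors. The difference $d_k$ of the two trajectories starts parallel to $v$, with $\|d_0\|_2\ge2N^{-12}$. By (b),
\[
d_{k+1}=(I-\eta H+A_k)d_k+e_k,\qquad\|A_k\|\le LN^{-3},\quad\|e_k\|_2\le2N^{-16}.
\]
Expand the product and use $(\mu+LN^{-3})^K\le\mu^Ke^{L/N}$. This gives
\[
\|d_K\|_2\ge\mu^K\Big((2-e^{L/N})\|d_0\|_2-2e^{L/N}N^{-14}\Big)\ge e^{\zeta N/2}N^{-12}>2N^{-2},
\]
a contradiction. A coordinate of a uniform point in the unit ball of $\R^p$ has density at most $\sqrt p$. So $|\langle\xi,v\rangle|\ge r/N$ with probability at least $1/2$. Reflection preserves the law of $\xi$, and the claim follows. Projection onto a subspace containing $v$ commutes with the reflection, so the argument covers projected perturbations too.

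\emph{All epochs.} Let $\theta_k$ be the point after $k$ epochs. Put $t_k=t_0+kh$ and $X_k=G_{t_k}(\theta_k)-\bar G(t_k)$. By (a), $X_0\le-1$. Stop the process if $X_k>-1/2$. Before that happens,
\[
G_{t_{k+1}}(\theta_k)-G_{t_k}(\theta_k)\le he^{t_{k+1}}\cL(\theta_k)\le2hB,
\]
so the analysis above applies to the next epoch.

Call this epoch stable if $\theta_k$ is $\zeta$-stable for $G_{t_{k+1}}$. In that case (c) and the convexity of $\bar G$ give
\[
X_{k+1}-X_k\le h\big(\bar G'(t_{k+1})-\bar G'(t_k)\big)+2Lr .
\]
In an unstable epoch the increment is at most $2hB+2Lr$, and at most $2hB-\Delta$ on success.

Except with probability $N^9(3/4)^N\le e^{-N/4}$, the subsequence of unstable epochs contains no $N$ consecutive failures. If it contains $j$ successes up to some time, it then has at most $(j+1)N$ terms up to that time. Since $2hBN\le\Delta$, summing the increments gives
\[
X_k\le-1+hB+2LrN^9+\Delta\le-1/2 .
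\]
So the process never stops early, and the lemma follows.
\end{proof}

\section{Proofs in Section \ref{sec:neg}}

\subsection{Proof of Theorem \ref{thm:relu}}
\begin{proof}
The notation introduced in this proof is local, and all implied constants are absolute. Put
\[
\gamma=k^{-0.45},\qquad\Gamma=\gamma^2k=k^{0.1},\qquad\delta=k^{-0.42},\qquad x_i=e_i+\gamma e_0\in\R^{k+1}\quad(i\in[k]).
\]
The samples are $\pm x_i/\sqrt{1+\gamma^2}$. The common normalizing factor does not affect ratios. In the dynamics it is absorbed into the time change and the function $\kappa$ below, so we compute with $\pm x_i$. The network $|x^Te_0|/\gamma$ shows that $P\le2/\gamma$.

On $\R^k$ use the normalized inner product $\langle u,v\rangle=u^Tv/k$, with norm $\|\cdot\|$. Let $\Pi$ be the projection orthogonal to $\one$. Error terms for vectors are in the maximum norm.

Let $b_j\in\{-1,1\}^k$ have entries $b_{ij}=\sign(x_i^Tw_j(0))$. Given $e_0^Tw_j(0)$, these entries are independent, and their mean has absolute value at most $\gamma|e_0^Tw_j(0)|/\sigma$. Gaussian tail bounds and Hoeffding's inequality show that, with probability $1-O(me^{-k^{0.06}/8})$,
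\begin{equation}\label{eq:init}
|\langle b_j,\one\rangle|\le\delta,\qquad\|w_j(0)\|_2\le2\sigma\sqrt k\qquad\text{for all }j .
\end{equation}

We will show that on this event the pairs remain antipodal, the $a_j$ remain positive, and no sign $b_{ij}$ ever changes. This proves the theorem. Indeed, $\|k^{-1}\sum_ib_{ij}x_i\|_2^2\le1/k+\gamma^2\delta^2\le4/k$. The average output is therefore at most $2k^{-1/2}\sum_ja_j\|w_j\|_2$. The numerator of the cost is $2\sum_ja_j\|w_j\|_2$, so the cost is at least $\sqrt k\ge\frac12k^{1/20}P$.

\emph{The equations.} While no preactivation vanishes, the flow is a locally Lipschitz differential equation, and by symmetry the pairs remain antipodal. Multiply all parameters by $\exp(\int_0^t\beta)$. This removes the decay term and leaves the cost unchanged. Let
\[
h_j=\sqrt k\,(b_{ij}x_i^Tw_j)_{i\in[k]},\qquad F=\sum_ja_jh_j .
\]
After passing to a new time variable $s$, the flow becomes
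\[
\dot h_j=a_ju_j,\qquad\dot a_j=\langle\ell,h_j\rangle,\qquad u_j=\ell+\Gamma\mu_jb_j,\qquad\mu_j=\langle\ell,b_j\rangle .
\]
Here $\ell_i\propto e^{-\kappa F_i}$ is normalized by $\langle\ell,\one\rangle=1$, and $\kappa(s)\in(0,1]$ is nonincreasing. Define
\begin{gather*}
z_j=h_j/a_j,\qquad r_j=\langle\ell,z_j\rangle=\dot a_j/a_j\ge0,\qquad A=\sum_ja_j^2,\qquad p_j=a_j^2/A,\qquad\bar r=\sum_jp_jr_j,\\
M=\kappa A,\qquad Z=\Pi F/A=\sum_jp_j\Pi z_j,\qquad\omega=4+4e^{-s},\qquad q=(M+\omega)Z .
\end{gather*}
Then $\ell\propto e^{-MZ}$. We claim that the flow stays in the region
\begin{equation}\label{eq:region}
\|q\|\le\epsilon_1:=200\,\Gamma\delta,\qquad\|q\|_\infty\le\epsilon_2:=300\,\Gamma\epsilon_1 .
\end{equation}
Note that $\epsilon_2^2=O(k^{-0.44})=o(\delta)$. By \eqref{eq:init}, $z_j(0)=O(1/(mk))$. Since $M(0)\le m/4$, we get $q(0)=O(1/k)$, which is strictly inside the region.

\emph{Estimates inside the region.} As long as \eqref{eq:region} holds,
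\begin{equation}\label{eq:mu}
\ell=\one-MZ+o(\delta),\qquad\mu_j=\langle\one,b_j\rangle-\langle MZ,b_j\rangle+o(\delta).
\end{equation}
Thus $|\mu_j|\le2\epsilon_1$ and $u_j=\one+O(\epsilon_2)$. In particular, every entry of $h_j$ increases, so no sign changes.

Put $\xi_j=a_j^{-1}\int_0^sa_j$. Integrating the equation for $h_j$ gives $z_j=\xi_j(\one+O(\epsilon_2))+O(1/k)$. Also $\dot\xi_j=1-r_j\xi_j$, and $r_j$ is a weighted average of the entries of $z_j$. It follows that $0\le\xi_j\le2$ and $\dot\xi_j=1-\xi_j^2+O(\epsilon_2)$. The difference $\xi_j-\tanh s$ starts at zero, is damped at rate $\xi_j+\tanh s\ge\tanh s$, and has forcing $O(\epsilon_2)$. So it is $O(\epsilon_2)$ uniformly in $s$. We conclude that
\[
r_j=\tanh s+O(\epsilon_2),\qquad\Pi z_j=O(\epsilon_2).
\]

\emph{Invariance of the region.} We have $\dot F=\sum_ja_j^2(u_j+r_jz_j)$ and $\dot A=2\bar rA$. Since $\sum_jp_j(r_j-\bar r)\Pi z_j=O(\epsilon_2^2)$, we obtain
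\[
\dot Z=-(M+\bar r)Z+Y,\qquad Y=\Gamma\sum_jp_j\mu_j\Pi b_j+o(\delta).
\]
Hence $\dot q=(M+\omega)(-\vartheta q+Y)$, where
\[
\vartheta=\frac{M+\bar r}{M+\omega}-\frac{\dot M+\dot\omega}{(M+\omega)^2}
\ge\frac{M/4+\bar r}{M+8}+\frac{4e^{-s}}{(M+8)^2}\ge\frac1{60}.
\]
The first inequality uses $\dot M\le2\bar rM\le3M$ and $4\le\omega\le8$. For the second, the first term suffices if $M\ge1$. It also suffices if $s\ge1$, because then $\bar r\ge1/2$. In the remaining case the second term suffices.

Finally, $\|Y\|_\infty\le4\Gamma\epsilon_1+o(\delta)<\epsilon_2/60$. Moreover $\langle MZ,b_j\rangle\langle q,b_j\rangle\ge0$, so \eqref{eq:init} and \eqref{eq:mu} give $\langle q,Y\rangle\le2\Gamma\delta\|q\|$, and $2\Gamma\delta<\epsilon_1/60$. Each norm in \eqref{eq:region} is therefore strictly decreasing whenever it reaches its bound. The flow never leaves the region.
\end{proof}

\end{document}
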